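# Isolation thresholds for mixture clustering with the BIC

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hennig's isolation robustness theorem states that mixture clustering with the BIC does not merge a sufficiently isolated cluster with other original points when $g$ points are added. This paper determines how much isolation is needed. All results concern global maximizers of the BIC with scales bounded below by $\sigma_0$, and $N$ is the total sample size. For one-dimensional data:

- for normal mixtures, with or without a uniform noise component, the worst-case threshold is $\sigma_0gN^{3/2}$ up to logarithmic factors. For a fixed cluster of $m$ points and fixed $g$ it is $\sigma_0N^{3/(2m)+o(1)}$;
- for every continuous, positive, symmetric unimodal component density, isolation of order $\sigma_0N^{7/2}$ suffices. The exponent $7/2$ cannot be lowered for this class as a whole;
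- for no such density is there a threshold independent of the sample size, although the original definition requires one.

For spherical normal mixtures in $\mathbb R^p$ without noise and with $g$ fixed, the threshold is $\sigma_0N^{1/2+1/p}$ up to logarithmic factors.

**AMS subject classification:** Primary 62F35; secondary 62H30.

**Keywords:** isolation robustness, model-based cluster analysis, BIC, noise component, single linkage

## 1 Introduction

A group of points lying far from all other data should not be joined to them merely because a few observations are added. Hennig (2004b) formalized this demand as isolation robustness. He showed that $k$-means and related methods with a fixed number of clusters violate it. His Theorem 4.2 states that one-dimensional location-scale mixtures satisfy it if the number of components is chosen by the BIC. (Numbered references are to this manuscript; a journal version appeared as Hennig, 2008.)

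The proof compares the fitted mixture with one that has a component at every data point. Made explicit, this gives a sufficient isolation of size $\sigma_0\exp(O(N\log N))$. The proof also keeps the sample size fixed, whereas the definition asks for one threshold that serves for all sample sizes. It is thus left open whether the threshold has to grow with $N$, and if so, how fast.

Related work addresses other questions. Hennig (2004a) bounds parameter breakdown points of the same estimators by data-dependent likelihood differences; see Hennig (2023) for a later overview. Ackerman et al. (2013) study the addition of small sets for distance-based methods. Coretto and Hennig (2023) show that, for a fixed number of components, the population maximum likelihood fit recovers sufficiently separated subpopulations. I know of no earlier polynomial upper bound, and of no lower bound, for the isolation required by the BIC.

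The present paper gives both. For normal mixtures on the line they agree up to logarithmic factors, jointly in $N$ and $g$. The lower bounds show that Theorem 4.2 is false under the definition as worded. The upper bounds replace it by statements with polynomial thresholds.

Section 2 defines the threshold. Section 3 introduces the methods and states the results, which are discussed in Section 4. The proofs are in the Appendix.

## 2 Robustness concepts

Let $\mathbf x_n$ be a data set of $n$ points in $\mathbb R^p$; points may coincide. The isolation $i(C)$ of a nonempty proper subset $C$ is the smallest distance between a point of $C$ and a point of $\mathbf x_n\setminus C$. Let $\mathbf x_{n+g}$ arise from $\mathbf x_n$ by adding $g$ points.

**Definition 2.1** A cluster $C\ne\mathbf x_n$ of $\mathbf x_n$ **fails** in $\mathbf x_{n+g}$ if

- some cluster of $\mathbf x_{n+g}$ contains both a point of $C$ and a point of $\mathbf x_n\setminus C$, or
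- all points of $C$ are classified as noise in $\mathbf x_{n+g}$.

The **isolation threshold** $V(N,g)$ is the supremum of $i(C)$ over all failures in which at most $g$ points are added and the enlarged data set has at most $N$ points. For a finite configuration $S\subset\mathbb R^p$, possibly with repeated points, $V_S(N,g)$ is the same supremum restricted to clusters congruent to $S$. The supremum of the empty set is $0$.

Failure is the negation of statement (a) in Definition 2.5 of Hennig (2004b). That definition allows the threshold to depend on $g$ and on the distances within the cluster, but not on $n$. Isolation robustness of type (a) therefore amounts to
$$\sup_N V_S(N,g)<\infty\quad\text{for all } S \text{ and } g. \tag{2.1}$$

## 3 Mixture models

### 3.1 Definition of methods

Let $f:[0,\infty)\to(0,\infty)$ be continuous and nonincreasing, with $\int_{\mathbb R^p}f(\|x\|)\,dx=1$. The fitted densities are
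$$\sum_{j=1}^k\pi_jf_{a_j,\sigma_j}(x)+\pi_0u(x),\qquad f_{a,\sigma}(x)=\sigma^{-p}f(\|x-a\|/\sigma),\qquad \sigma_j\ge\sigma_0>0 .$$
For $p\ge2$, set $\pi_0=0$. For $p=1$, either $\pi_0=0$, or $\pi_0$ is estimated and the noise density $u$ is uniform on the range of the data. These are the two models of Hennig's theorem. Unless stated otherwise, the results hold for both.

Each component has $p+2$ parameters. For $n$ points, the BIC thus maximizes the loglikelihood minus $\lambda_nk$, where
$$\lambda_n=\kappa\log n,\qquad \kappa=\frac{p+2}{2}.$$
Any global maximizer may be used. A point is assigned to the term of the mixture that is largest at that point, with any rule for ties. The clusters are the nonempty classes other than the noise.

### 3.2 Robustness results for general densities

Let $\omega_p$ be the volume of the unit ball, and put
$$d_N=2\sigma_0\left(\frac{2e\,N^{\kappa+2}}{\omega_pf(0)}\right)^{1/p}.$$
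For $p=1$ this is $2e\sigma_0N^{7/2}/f(0)$.

**Theorem 3.1** *Let $f$ be as in Section 3.1.*

*(a) In a data set of $N\ge2$ points, every cluster has diameter at most $d_N$. If the range of the data exceeds $d_N$, no point is noise. In particular, $V(N,g)\le d_N$ for all $g$.*

*(b) For every configuration $S$ of $m$ points there is $c>0$ such that $V_S(N,1)\ge c\,\sigma_0N^{\kappa/(pm)}$ for all large $N$.*

**Corollary 3.2** *None of these methods satisfies (2.1). The condition is violated for every $S$, already with $g=1$.*

The cause is that the price of a component grows with the sample size. In the proof, several well separated copies of $S$ start as distinct clusters. Points are then added one at a time at a remote location. They raise the penalty until two copies are joined.

### 3.3 Robustness results for normal mixtures

The next theorem is the main result.

**Theorem 3.3** *Let the components be normal. There are $c,c'>0$, depending only on $p$, such that (a) and (b) hold for all large $N$.*

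*(a) For all $g\ge1$,*
$$V(N,g)\le c\,\sigma_0(\log N)^{3/2+2/p}\Big[N^{\kappa}\big(g+(\log N)^{p+3}\big)\Big]^{1/p}.$$

*(b) If $p=1$ and $1\le g\le N$, then*
$$V(N,g)\ge c'\sigma_0(\log N)^{-4}\,N^{3/2}\big(g+(\log N)^4\big).$$

*(c) For every fixed configuration $S$ of $m$ points and every fixed $g$,*
$$V_S(N,g)=\sigma_0N^{\kappa/(pm)+o(1)}\qquad(N\to\infty).$$

For $p=1$, the bounds (a) and (b) differ by a factor of order $(\log N)^{15/2}$. For general $p$ and fixed $g$, part (a) and Theorem 3.1(b) with $m=1$ determine $V(N,g)$ up to logarithmic factors. Part (c) shows that, for normal mixtures, the exponent depends on a fixed cluster only through its number of points.

The idea behind (a) is as follows. The fitted density cannot be very small at a data point, because an extra component there would improve the BIC. A component reaching across a gap therefore spends mass on the gap. Much of this mass can be saved by replacing the component with polylogarithmically many narrower ones. Since this replacement cannot improve the BIC either, the gap must be short.

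**Remark 3.4** The proof of (a) does not use that $C$ is a cluster, and it remains valid when no point is added. Let $h$ be the bound in (a) with $g=0$, and take for $C$ a single linkage cluster at level $h$. It follows that, for large $N$, every normal mixture cluster lies inside one single linkage cluster at that level.

### 3.4 Robustness results for $t$-mixtures

**Theorem 3.5** *Let $p=1$, let there be no noise component, and let the components be $t_\nu$-densities with fixed $\nu>0$. Then*
$$\liminf_{N\to\infty}\frac{\log V(N,1)}{\log N}\ \ge\ \frac1{1+\nu}\left(\frac52+\min\Big\{1,\frac{3}{2(1+\nu)}\Big\}\right).$$

The right side tends to $7/2$ as $\nu\to0$. Hence no exponent smaller than that of Theorem 3.1(a) is valid for all densities covered by Hennig's theorem. For $\nu=1$ the right side is $13/8>3/2$. In the worst case, Cauchy mixtures thus need more isolation than normal mixtures.

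## 4 Discussion

Choosing $k$ by the BIC does protect isolated clusters, but the protection weakens as the data set grows. For normal mixtures the loss is largest for very small clusters, since the exponent in Theorem 3.3(c) is inversely proportional to $m$. Theorem 3.5 shows that heavy tails, usually introduced for the sake of robustness, can make matters worse.

All results concern worst cases and global maximizers. A particular data set may be stable at a far smaller isolation, and the EM algorithm need not find the maximizer. As in Hennig's type (a) definition, splitting a cluster does not count as failure.

Several questions are left open: the exact powers of $\log N$, the sharp dependence on $g$ for $p\ge2$, the exact exponent for a given $t_\nu$, and the threshold for unrestricted covariance matrices.

## 5 Appendix: Proofs

### 5.1 General densities

By rescaling, assume $\sigma_0=1$. It is convenient to work with unnormalized mixtures
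$$F=\sum_{j=1}^kw_jf_{a_j,\sigma_j}+w_0u,\qquad w_j\ge0 .$$
Write $|F|=\sum_{j\ge0}w_j$ and $k(F)=k$. For data $x_1,\dots,x_n$, put
$$\Phi(F)=\sum_{i=1}^n\log F(x_i)-|F|-\lambda_nk(F).$$
Among the multiples of a given $F$, the best one has $|F|=n$. The maximizers of $\Phi$ are therefore $n$ times the maximizers of the BIC.

Monotonicity of $f$ gives
$$f_{a,\sigma}(x)\le\min\Big\{\frac{f(0)}{\sigma^p},\ \frac1{\omega_p\|x-a\|^p}\Big\}. \tag{5.1}$$
A component whose parameters leave every compact set thus vanishes at the data. Also, $\Phi$ is at most a constant minus $\lambda_nk$. Hence maximizers exist for $n\ge2$.

The first lemma adapts two standard arguments from nonparametric maximum likelihood (Lindsay, 1995; Jiang and Zhang, 2009).

**Lemma 5.1** *Let $F$ be a maximizer for $N\ge2$ points. Then $k(F)\le N$. If $y_1,\dots,y_m$ are data points with diameter at most $D$, then*
$$\max_iF(y_i)\ge e^{-1}f(D)N^{-\kappa/m}.$$
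*In particular, $F\ge\delta:=e^{-1}f(0)N^{-\kappa}$ at every data point.*

**Proof:** If $k>N$, there are $c_j$, not all zero, with $\sum_jc_jf_{a_j,\sigma_j}(x_i)=0$ for all $i$. They have both signs, and we may assume $\sum_jc_j\ge0$. Replace $w_j$ by $w_j-tc_j$, increasing $t$ until a weight vanishes. This keeps the values at the data, does not increase $|F|$ and removes a component, a contradiction.

Adding $mf_{y_1,1}$ to $F$ cannot increase $\Phi$. Hence
$$\sum_{i=1}^m\log\big(1+mf(D)/F(y_i)\big)\le m+\lambda_N,$$
which gives the second claim. □

**Proof of Theorem 3.1(a):** By Lemma 5.1, the largest term of $F$ at a data point $x$ is at least $\delta/(2N)$. All weights are at most $N$. If $x$ is assigned to component $j$, then (5.1) gives $\|x-a_j\|^p\le2N^2/(\omega_p\delta)$, that is, $\|x-a_j\|\le d_N/2$. If $x$ is noise, then $p=1$ and the range is at most $2N^2/\delta=d_N$. □

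The next lemma, a variant of Lemma 4.3 of Hennig (2004a), says that remote points act essentially only through the penalty. For a data set $\mathbf y$ and a mixture $G$ without noise, put
$$P(G)=\sum_{y\in\mathbf y}\log G(y)-|G|.$$
Let $\mathbf y^{(n)}$ consist of $\mathbf y$ and $n-|\mathbf y|$ copies of a point $b$.

**Lemma 5.2** *Fix $\mathbf y$ and $N$. If $b$ is far enough from $\mathbf y$, the following holds for all $n$ with $|\mathbf y|<n\le N$.*

*(i) In $\mathbf y^{(n)}$ no point is noise, and no cluster contains both a point of $\mathbf y$ and a copy of $b$.*

*(ii) There is a mixture $G$ without noise, with $|G|\le N$, such that $\mathbf y$ meets at most $k(G)$ clusters and, for every $G'$ without noise,*
$$P(G)-\lambda_nk(G)\ge P(G')-\lambda_nk(G')-1. \tag{5.2}$$

**Proof:** Let $B$ be the distance from $b$ to $\mathbf y$. Part (i) holds if $B>d_N$.

Write the maximizer as $F=G+H$, where $G$ collects the components centered within $B/2$ of $\mathbf y$. By (5.1) and $u\le1/B$, both $G(b)$ and $\max_{\mathbf y}H$ tend to $0$ as $B\to\infty$, uniformly in $n$ and $F$. At the data, however, $F\ge\delta$, and its largest term is at least $\delta/(2N)$. So for large $B$ all points of $\mathbf y$ are assigned to components of $G$, and
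$$\Phi(F)\le P(G)-\lambda_nk(G)+R+1,\qquad R=(n-|\mathbf y|)\log H(b)-|H|-\lambda_nk(H).$$
Since $\Phi(F)\ge\Phi(G'+H)\ge P(G')-\lambda_nk(G')+R$, (5.2) follows. □

**Proof of Theorem 3.1(b):** Assume $0\in S$, and let $D$ be the diameter of $S$. Let $\mathbf y$ consist of the $K=J^p$ translates $S+hs$, $s\in\{1,\dots,J\}^p$, where $h\ge\max\{1,2D\}$. Constants depend only on $f$, $p$ and $S$.

Consider a cubic lattice with spacing $h$ and a component $f_{a,\sigma}$. A bounded number of lattice points lie within $\sqrt p\,h$ of $a$, and each contributes at most $f(0)$ to the sum of $f_{a,\sigma}$ over the lattice. For any other lattice point $y$, and any $x$ in the cube of side $h$ centered at $y$, we have $\|x-a\|\le\frac32\|y-a\|$. Hence $f_{a,\sigma}(y)\le f_{a,\sigma}(a+\frac23(x-a))$. Integration over the cubes shows that these points contribute at most $(3/2)^ph^{-p}$ in total.

It follows that $\sum_{y\in\mathbf y}G(y)\le c_0|G|$ for every $G$ without noise. Applying $\log t\le t-1$ to $t=G(y)/c_0$ gives $P(G)\le mK\log c_0$.

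Now consider $G_1=\sum_smf_{hs,1}$ and $G_2=mKf_{0,Jh}$. On $\mathbf y$ they satisfy $G_1\ge mf(D)$ and $G_2\ge mh^{-p}f(\sqrt p+1)$. So there is $c_1>0$ with
$$P(G)\le c_1K\ \text{ for all } G,\qquad P(G_1)\ge-c_1K,\qquad P(G_2)\ge-mpK\log h-c_1K .$$

Put $\alpha=\kappa/(2m(\kappa+2))$ and $n_0=\lceil N^\alpha\rceil$. Let $J$ be the largest integer with $2c_1J^p+1<\kappa\alpha\log N$, so that $K$ is of order $\log N$. Let $h=c_2N^{\kappa/(pm)}$, with $c_2$ chosen below. Take $b$ as in Lemma 5.2, at distance more than $h$ from $\mathbf y$. For large $N$ we have $n_0>mK$, and three facts hold.

1. For $n_0\le n\le N$, the set $\mathbf y$ meets at most $K$ clusters of $\mathbf y^{(n)}$. Indeed, (5.2) with $G'=G_1$ gives $\lambda_n(k(G)-K)\le2c_1K+1<\lambda_n$.

2. For $n=n_0$, no cluster meets two translates, because $d_{n_0}=O(N^{\kappa/(2pm)})<h-D$.

3. For $n=N$, some cluster meets two translates. Indeed, (5.2) with $G'=G_2$ gives
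$$\lambda_N(k(G)-1)\le K\lambda_N+K(mp\log c_2+2c_1)+1 .$$
Since $\lambda_N=O(K)$, the right side is less than $(K-1)\lambda_N$ if $c_2$ is small enough. Then $k(G)<K$.

Let $n+1$ be the first size after $n_0$ at which a cluster meets two translates. By fact 1 and Lemma 5.2(i), each translate is a cluster of $\mathbf y^{(n)}$. Its isolation is at least $h-D$. One of these clusters fails when a further copy of $b$ is added. □

### 5.2 Normal mixtures

Write $\varphi_{a,\sigma}$ for the normal density. For a finite measure $\mu$ with total mass $|\mu|$, write $\varphi_\mu=\int\varphi_{a,\sigma}\,d\mu(a,\sigma)$. Throughout, $N$ is large and $\lambda=\lambda_N$. Put
$$\varepsilon=N^{-\kappa-12},\qquad A=\sqrt{2\log(1/\varepsilon)},\qquad\Theta(z)=\{(a,\sigma):1\le\sigma\le1/\varepsilon,\ \|a-z\|\le A\sigma\}.$$
For $\sigma\ge1$,
$$\varphi_{a,\sigma}(x)\le\varepsilon\quad\text{if }\ \|x-a\|\ge A\sigma\ \text{ or }\ \sigma\ge1/\varepsilon. \tag{5.3}$$

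Let $F$ be a maximizer for $N$ points. By Lemma 5.1, changing the values of $F$ or $F/2$ at the data by $O(N\varepsilon)$ changes the loglikelihood by $O(N^2\varepsilon/\delta)=o(1)$. This will be used without further comment.

The next lemma applies the moment matching technique of Ghosal and van der Vaart (2001) on each dyadic scale; see also Saha and Guntuboyina (2020).

**Lemma 5.3** *There is an integer $M=O((\log N)^{p+2})$ with the following property. For every $z$ and every finite measure $\mu$ on $\Theta(z)$, there is a measure $\mu'$ on $\Theta(z)$ with at most $M$ support points, $|\mu'|=|\mu|$, and $\sup_x|\varphi_\mu(x)-\varphi_{\mu'}(x)|\le2\varepsilon|\mu|$.*

**Proof:** Divide $\Theta(z)$ into $O(\log N)$ blocks of the form $s\le\sigma\le2s$. It suffices to treat one block with $O((\log N)^{p+1})$ points.

Put $J=\lceil18e^2A^2\rceil$. By Carathéodory's theorem, there is a measure $\mu'$ on the block, with $O(J^{p+1})$ support points, which has the same mass as $\mu$ and the same integrals of $\sigma^{-p-2j}a^\beta$ for $0\le j<J$ and all multi-indices $|\beta|\le2j$.

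If $\|x-z\|>4As$, then $\|x-a\|\ge A\sigma$ throughout the block, and (5.3) applies. Otherwise $v=\|x-a\|^2/(2\sigma^2)\le18A^2$ throughout the block. Replacing $e^{-v}$ by its Taylor polynomial of degree $J-1$ then changes $\varphi_{a,\sigma}(x)$ by at most $(ev/J)^J\le e^{-J}\le\varepsilon$. After this replacement, the integrals under $\mu$ and $\mu'$ agree. □

**Lemma 5.4** *If $F$ is a maximizer for $N$ points and $x$ is a data point, the largest term of $F$ at $x$ is at least $F(x)/(4M)$.*

**Proof:** At most $M$ components have parameters in $\Theta(x)$. Otherwise Lemma 5.3 would reduce their number, gaining at least $\lambda$ and losing $o(1)$. By (5.3), the remaining normal components contribute at most $N\varepsilon\le F(x)/2$ at $x$. So half of $F(x)$ comes from at most $M+1$ terms, including the noise. □

The following lemma decomposes a normal density into pieces that become narrower near a given set.

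**Lemma 5.5** *Let $Z\subset\mathbb R^p$ be finite, $1\le\ell\le\sigma$, and $\operatorname{dist}(a,Z)\le A\sigma$. Then $\varphi_{a,\sigma}=\varphi_\mu$ for a probability measure $\mu$ on pairs $(b,s)$ satisfying*
$$\ell\le s\le\sigma,\qquad\operatorname{dist}(b,Z)\le As,\qquad\operatorname{dist}(b,Z)=As\ \text{ if } s>\ell .$$

**Proof:** Let $X_t$ be a standard Brownian motion started at $a$, and put $s_t=\sqrt{\sigma^2-t}$. The conditional density of $X_{\sigma^2}$ at $x$, given the path up to time $t$, is $\varphi_{X_t,s_t}(x)$. This is a bounded martingale on $[0,\sigma^2-\ell^2]$.

Let $T$ be the first time at which $\operatorname{dist}(X_t,Z)\ge As_t$ or $s_t=\ell$, and let $\mu$ be the law of $(X_T,s_T)$. Optional stopping gives $\varphi_\mu=\varphi_{a,\sigma}$. Continuity of the paths gives the other properties. □

**Lemma 5.6** *Let $p=1$, and let $I=[\alpha,\beta]$ have length $|I|\le N^4$. There is a normal mixture $U$ without noise, with scales at least $1$, such that $k(U)\le2M$, $U\ge1$ on $I$, and $|U|\le|I|+5A$.*

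**Proof:** Put $\sigma=N^6$ and $w=\sqrt{2\pi}\,\sigma$. Then $w\varphi_{\alpha,\sigma}\le1$ everywhere, and $w\varphi_{\alpha,\sigma}\ge1-N^{-4}/2$ on $I$. Apply Lemma 5.5 to $\varphi_{\alpha,\sigma}$ with $Z=\{\alpha,\beta\}$ and $\ell=1$. Let $\mu_0$ be the restriction of $w\mu$ to the pairs with $b\in I$ or $s=1$.

Each discarded pair has $\operatorname{dist}(b,I)=As$. Hence $\varphi_{\mu_0}\ge1-N^{-4}/2-w\varepsilon$ on $I$.

Each retained pair has $[b-As,b+As]\subset[\alpha-2A,\beta+2A]$, so it puts mass at least $1-2\varepsilon$ on the latter interval. Since $\varphi_{\mu_0}\le1$, we obtain $(1-2\varepsilon)|\mu_0|\le|I|+4A$.

The measure $\mu_0$ is carried by $\Theta(\alpha)\cup\Theta(\beta)$. Split it accordingly and apply Lemma 5.3 to both parts. The resulting mixture is at least $1-N^{-4}/2-3w\varepsilon\ge1-N^{-4}$ on $I$. Dividing it by $1-N^{-4}$ gives $U$. □

**Lemma 5.7** *Let $F$ be a maximizer for $N$ points.*

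*(i) Let $w\varphi_{a,\sigma}$ be a component of $F$, and let $1\le\ell\le\sigma$. If the open ball of radius $2A\ell$ about $z$ contains at most $q$ data points, then*
$$w\varphi_{a,\sigma}(z)\le2(q+1+\lambda M)\,\ell^{-p}+N\varepsilon .$$

*(ii) Let $p=1$, and let the range of the data have length at most $N^4$. Suppose that it contains an open interval of length $L\ge20A$ with at most $q$ data points. Then the constant value $\rho_0$ of $w_0u$ on the range satisfies $\rho_0\le4(q+4\lambda M)/L$.*

**Proof:** (i) By (5.3), we may assume $(a,\sigma)\in\Theta(z)$. Apply Lemma 5.5 with $Z=\{z\}$. Write $w\mu=\mu_0+\mu_1$, where $\mu_0$ is the part with $s=\ell$. Both parts are carried by $\Theta(z)$. By (5.3), $\varphi_{\mu_1}(z)\le N\varepsilon$, so
$$w\varphi_{a,\sigma}(z)\le|\mu_0|\,\ell^{-p}+N\varepsilon .$$
Also by (5.3), $\varphi_{\mu_0}\le N\varepsilon$ outside the ball.

Apply Lemma 5.3 to $\mu_0/2+\mu_1$, and substitute the resulting mixture for $w\varphi_{a,\sigma}$ in $F$. The total mass decreases by $|\mu_0|/2$, and at most $M$ components are added. The new mixture is at least $F-3N\varepsilon$ outside the ball and at least $F/2-2N\varepsilon$ inside it. Since $\Phi$ cannot increase,
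$$|\mu_0|/2\le q\log2+1+\lambda M .$$

(ii) Removing the open interval from the range leaves two closed intervals. Let $U_1,U_2$ be their mixtures from Lemma 5.6. Replace $w_0u$ by $\frac12w_0u+\frac12\rho_0(U_1+U_2)$.

The mass decreases by at least $\rho_0(L-10A)/2\ge\rho_0L/4$, and at most $4M$ components are added. The value of $F$ does not decrease at data points outside the open interval, and at least half of it remains at those inside. Hence $\rho_0L/4\le q\log2+4\lambda M$. □

**Proof of Theorem 3.3(a):** The bound increases with $N$, and data sets of bounded size are covered by Theorem 3.1(a). So consider a failure in which the enlarged data set has exactly $N$ points, with maximizer $F$. We may assume $L=i(C)\ge20A$. By Lemmas 5.1 and 5.4, the largest term at each data point is at least $\rho=\delta/(4M)$, and $\rho>2N\varepsilon$.

Suppose first that $x\in C$ and $y\in\mathbf x_n\setminus C$ are assigned to the same component $w\varphi_{a,\sigma}$. By (5.3), both lie within $A\sigma$ of $a$. Hence $\ell=L/(4A)$ satisfies $1\le\ell\le\sigma$.

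Choose $z$ on the segment from $x$ to $y$ with $\operatorname{dist}(z,C)=L/2$. By the triangle inequality, the open ball of radius $L/2=2A\ell$ about $z$ contains no original point. It thus contains at most $g$ data points. Moreover, $w\varphi_{a,\sigma}(z)\ge\rho$, because $\|z-a\|\le\max\{\|x-a\|,\|y-a\|\}$. Lemma 5.7(i) now gives
$$L\le4A\left(\frac{4(g+1+\lambda M)}{\rho}\right)^{1/p}. \tag{5.4}$$

Suppose instead that a point of $C$ is noise. Then $p=1$ and $\rho_0\ge\rho$, so the range has length at most $N/\rho\le N^4$. Between some point of $C$ and some point of $\mathbf x_n\setminus C$ there is an open interval of length $L$ free of original points. Lemma 5.7(ii) gives $L\le4(g+4\lambda M)/\rho$, which implies (5.4).

Insert $A=O(\sqrt{\log N})$, $M=O((\log N)^{p+2})$ and $1/\rho=O(MN^\kappa)$ into (5.4). □

**Proof of Theorem 3.3(b):** We use an elementary bound, valid for every $f$ when $p=1$. Let $Y\subset\mathbb R$ be a finite set with spacings at least $h$, and let $y^*$ be a point of $Y$ nearest to $a$. Then
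$$\sum_{y\in Y\setminus\{y^*\}}f_{a,\sigma}(y)\le1/h . \tag{5.5}$$
Indeed, $hf_{a,\sigma}(y)$ is at most the integral of $f_{a,\sigma}$ over the interval of length $h$ adjacent to $y$ on the side of $y^*$, and these intervals do not overlap. Note also that the $i$-th point on either side of $y^*$ is at distance at least $(i-\frac12)h$ from $a$.

Put $K=\min\{g,\lfloor N/2\rfloor\}$, $h=e^{\lambda-2}/2=N^{3/2}/(2e^2)$ and $\mathbf y=\{h,2h,\dots,Kh\}$. Take $b$ at distance more than $Kh+d_N$ from $\mathbf y$, and take $G$ from Lemma 5.2 with $n=N$. We first show that
$$k:=k(G)\le2\lambda M+1. \tag{5.6}$$

Call a component narrow if $\sigma\le h/10$. Let $W=|G|\le N$, and let $W'$ be the total weight of the narrow components. For a narrow component, the inequality $\varphi_{0,1}(v)\le0.3/v^2$ bounds the sum in (5.5) by
$$\frac{0.6\,\sigma}{h^2}\sum_{i\ge1}(i-\tfrac12)^{-2}\le\frac1{2h}.$$
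Every other component satisfies $h\varphi_{a,\sigma}\le4$.

For each component select a nearest point of $\mathbf y$. Let $T$ be the set of selected points, and let $t=|T|\le k$. Using $4W\le2h$, we get
$$\sum_{y\in\mathbf y\setminus T}hG(y)\le W-\frac{W'}2,\qquad\sum_{y\in T}hG(y)\le4Wt+\big(h\varphi_{0,1}(0)+\tfrac12\big)W'\le2ht+hW'.$$
By $\log v\le v-1$ and concavity of the logarithm,
$$\sum_{y\in\mathbf y\setminus T}\log(hG(y))\le W-\frac{W'}2-(K-t),\qquad\sum_{y\in T}\log(hG(y))\le t\log(2h)+\frac{W'}2 .$$
Since $1+\log(2h)=\lambda-1$, this gives
$$P(G)-\lambda k\le-K(1+\log h)-k .$$
Now let $U$ be the mixture of Lemma 5.6 for $I=[h,Kh]$. Since $5A\le h$, we have $P(U/h)\ge-K(1+\log h)$. Applying (5.2) with $G'=U/h$ proves (5.6).

If $K<2(2\lambda M+1)$, then $g=O((\log N)^4)$, and the assertion follows from Theorem 3.1(b) with $m=1$. Otherwise some cluster of $\mathbf y^{(N)}$ contains points $y',y''\in\mathbf y$ with
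$$|y'-y''|\ge(K/k-1)h\ge\frac{Kh}{2(2\lambda M+1)} .$$

Consider the data sets consisting of $y'$, $y''$ and $j$ copies of $b$, for $1\le j\le N-K$. By Theorem 3.1(a), they contain no noise, and $b$ is never joined with $y'$ or $y''$. For $j=1$, the points $y'$ and $y''$ are in different clusters, because $h>d_3$.

If they are joined for some $j$, then at the first such $j$ one added point has made the cluster $\{y'\}$ fail. If not, $\{y'\}$ is a cluster for $j=N-K$, and it fails when the other $K-2\le g$ points of $\mathbf y$ are added. In both cases $V(N,g)\ge|y'-y''|$. As $K\ge g/3$ and $g\ge K\ge2(2\lambda M+1)$, we obtain $V(N,g)\ge c'gN^{3/2}/(\log N)^4$. Averaging this with the bound of Theorem 3.1(b) for $m=1$ gives the stated form. □

**Proof of Theorem 3.3(c):** The lower bound is Theorem 3.1(b). For the upper bound, take a failure as in the proof of (a), with $C$ congruent to $S$. Let $D$ be the diameter of $S$, and let $x,x'\in C$.

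A component with $\|x'-a\|\le A\sigma$ satisfies $\varphi_{a,\sigma}(x')\le e^{AD+D^2/2}\varphi_{a,\sigma}(x)$, since $\sigma\ge1$. The other normal components are bounded at $x'$ by (5.3), and the noise term is equal at $x$ and $x'$. Thus
$$F(x')\le e^{AD+D^2/2}F(x)+N\varepsilon .$$
By Lemmas 5.1 and 5.4, the largest term at every $x\in C$ is therefore at least
$$\rho'=c_Se^{-AD}N^{-\kappa/m}/M=N^{-\kappa/m-o(1)},$$
where $c_S>0$ depends only on $S$ and $p$.

If $x\in C$ is joined with a point of $\mathbf x_n\setminus C$, then $1\le\ell=L/(4A)\le\sigma$ as before. Apply Lemma 5.7(i) with $z=x$ and $q=m+g$. If $x$ is noise, apply Lemma 5.7(ii) as before. In either case (5.4) holds with $\rho'$ in place of $\rho$ and $m+g$ in place of $g$. Hence $L\le N^{\kappa/(pm)+o(1)}$. □

### 5.3 $t$-mixtures

**Proof of Theorem 3.5:** Put $\tau=1+\nu$ and $\gamma=\min\{1,3/(2\tau)\}$, and fix $0<\eta<\gamma$. Write $\asymp$ for equality up to positive constant factors, so that $f(v)\asymp(1+v)^{-\tau}$. Define
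$$K=\lfloor N^{\gamma-\eta}\rfloor,\quad r=\lfloor N/(3K)\rfloor,\quad R=N^{(5/2-\eta)/\tau},\quad h=R/K,\quad L=c_0RK^{1/\tau}.$$
The constant $c_0>0$ is chosen at the end, and the implied constants do not depend on it. For large $N$ we have $r\ge N^\eta/4$, $h^\tau\ge N$ and $L\ge R$.

The data consist of

- one point at $0$;
- $n_s=r$ points at each site $z_s=R+sh$, $1\le s\le K$;
- $n_0$ points at the site $z_0=-L$, where $r\le n_0\le Kr$.

The sample size lies between $N/4$ and $N$, so the penalty is $\lambda=\frac32\log N+O(1)$. We determine the structure of a maximizer $F$, uniformly in $n_0$.

For a component, let $z^*$ be a site nearest to $a$. Call the component *attached* to $z^*$ if $f_{a,\sigma}(z^*)\ge f(0)/2$. In that case $\sigma\le2$ and $|a-z^*|=O(1)$. Consequently $f_{a,\sigma}(0)\asymp|z^*|^{-\tau}$, and the sum of $f_{a,\sigma}$ over the other sites is $O(h^{-\tau})=O(1/N)$. For an unattached component, (5.5) shows that the sum of $f_{a,\sigma}$ over all sites is at most $\frac34f(0)$.

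Let $W'$ be the total weight of the unattached components, and put $v_s=F(z_s)/(f(0)n_s)$. The preceding bounds give
$$\sum_{s=0}^Kn_sv_s\le|F|-\frac{W'}4+O(1),\qquad\log F(0)\le\log\big(O(1)+f(0)W'\big)\le\frac{W'}8+O(1).$$
Put $\psi(v)=v-1-\log v\ge0$ and $\Phi_0=\sum_sn_s(\log(f(0)n_s)-1)$. Then, with $k=k(F)$,
$$\Phi(F)\le\Phi_0-\frac{W'}8-\sum_sn_s\psi(v_s)-\lambda k+O(1).$$
The mixture $F_0=\sum_sn_sf_{z_s,1}$ has $F_0(0)\asymp NR^{-\tau}=N^{-3/2+\eta}$. Hence
$$\Phi(F_0)\ge\Phi_0-(\tfrac32-\eta)\log N-\lambda(K+1)-O(1).$$
Comparing the two bounds yields
$$\frac{W'}8+\sum_sn_s\psi(v_s)+\lambda(k-K-1)\le(\tfrac32-\eta)\log N+O(1). \tag{5.7}$$

Let $Q$ be the set of indices of sites without an attached component. Then $k\ge K+1-|Q|$ and $\sum_{s\in Q}n_sv_s\le W'+O(1)$. Since $\psi(v)+v/8\ge\log(9/8)$ for all $v>0$, the left side of (5.7) is at least
$$|Q|\big(r\log(9/8)-\lambda\big)-O(1).$$
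As $r/\log N\to\infty$, the set $Q$ is empty for large $N$. Now (5.7) forces $k=K+1$. So each site has exactly one attached component, and there are no other components.

Furthermore, (5.7) gives $\psi(v_s)=O(\log N/r)$, so $v_s\to1$ uniformly in $s$. At $z_s$, the components of the other sites contribute $O(1)$ in total. Therefore the component of $z_s$ has weight $w_s\asymp n_s$, and the points at $z_s$ are assigned to it.

At the origin, each component with $s\ge1$ contributes a term $\asymp rR^{-\tau}$. The component of $z_0$ contributes a term
$$\asymp n_0L^{-\tau}=c_0^{-\tau}\,\frac{n_0}{Kr}\,rR^{-\tau}.$$
Fix $c_0$ so small that the latter term is strictly the largest when $n_0=Kr$. When $n_0=r$ it is not the largest for large $N$, because $K\to\infty$.

Hence there is a value of $n_0$ for which the points at $z_0$ form a cluster, and one more point at $z_0$ joins the origin to them. This cluster has isolation $L$, which is of order $N^{(5/2+\gamma-2\eta)/\tau}$. Letting $\eta\to0$ completes the proof. □

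## References

Ackerman, M., Ben-David, S., Loker, D. and Sabato, S. (2013) Clustering oligarchies, *Proceedings of AISTATS 2013*.

Coretto, P. and Hennig, C. (2023) Consistency for constrained maximum likelihood estimation and clustering based on mixtures of elliptically-symmetric distributions under general data generating processes, arXiv:2311.06108.

Ghosal, S. and van der Vaart, A. W. (2001) Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities, *Annals of Statistics*, 29, pp. 1233-1263.

Hennig, C. (2004a) Breakdown points for maximum likelihood estimators of location-scale mixtures, *Annals of Statistics*, 32, pp. 1313-1340.

Hennig, C. (2004b) *A general robustness and stability theory for cluster analysis*, manuscript of November 16, 2004, Universität Hamburg.

Hennig, C. (2008) Dissolution point and isolation robustness: robustness criteria for general cluster analysis methods, *Journal of Multivariate Analysis*, 99, pp. 1154-1176.

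Hennig, C. (2023) Some issues in robust clustering, arXiv:2308.14478.

Jiang, W. and Zhang, C.-H. (2009) General maximum likelihood empirical Bayes estimation of normal means, *Annals of Statistics*, 37, pp. 1647-1684.

Lindsay, B. G. (1995) *Mixture Models: Theory, Geometry and Applications*, Institute of Mathematical Statistics, Hayward.

Saha, S. and Guntuboyina, A. (2020) On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising, *Annals of Statistics*, 48, pp. 738-762.
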